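\documentclass[a4paper, 11pt]{article}

\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{url}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\ep}{\epsilon}
\newcommand{\vep}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\heta}{\widehat{\eta}}

\title{Consistency of Sparsified Binary Segmentation via a three-point CUSUM identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sparsified Binary Segmentation (SBS), due to Cho and Fryzlewicz, locates multiple change-points in a high-dimensional panel by recursively maximizing a sum of thresholded CUSUM statistics. Its consistency theorem rests on a detailed study of the shape of the noiseless CUSUM. The theorem is false as printed: we give counterexamples in both of its spacing regimes.

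In this paper, we prove a corrected theorem from one identity between CUSUMs at three points and the concavity of $\sqrt{x(1-x)}$. The full ranges of dimensions and spacings are kept. We require levels bounded away from zero, a wide enough search window and, in general, soft thresholding. For spacings of the order of the sample size $T$, we recover the printed rate and thresholds, and the original hard thresholding is also covered under a gap condition. For spacings $T^\Theta$ with $3/4<\Theta<1$, the printed error exponent $2-2\Theta$ is unattainable, and in bounded dimension the exact exponent is $3-3\Theta$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Binary segmentation, which goes back to \citet{vostrikova}, splits a sample where a CUSUM statistic is largest and then treats the two parts in the same way. \citet{cf}, referred to below as CF, adapted it to high-dimensional time series by summing those coordinate-wise CUSUMs that exceed a threshold. Their main result (Theorem 1 in CF) asserts that this procedure, SBS, consistently estimates the number and the locations of the change-points in a panel of multiplicative sequences. The difficulty in such a result is to show that the split falls close to a change-point when the current segment contains many.

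We begin by recalling how this difficulty has been handled. \citet{venkatraman} described the shape of the noiseless CUSUM between change-points and bounded its decay away from the maximum. \citet{wbs} combined facts of this kind with a comparison of least-squares fits. CF follow that route through six univariate lemmas, then pass to the panel by a separate argument. A correction note \citep{cfcorr} weakens their Lemma 2 and derives it from the proof of Venkatraman's Lemma 2.6.\footnote{We examine the theorem in the November 2016 arXiv text of CF. We have seen only the opening part of the correction note, which contains the revised lemma, and make no claim about its remainder.} Other high-dimensional versions of binary segmentation were analysed by \citet{cho} and, for $\Theta>7/8$, by \citet{wyr}.

In this paper, we compare the \emph{observed} CUSUM at the split $b$ with its values at two points $u<b<v$ that have no change-point between them. The former is exactly a combination of the latter two, plus a term involving only noise. The two weights are positive, are the same for all coordinates, and sum to less than one. Unless $b$ is close to $u$ or $v$, the missing weight outweighs the noise and $b$ cannot be a maximizer. This replaces the shape lemmas, the least-squares comparison and the passage from one sequence to many. The only external result needed is a tail bound for weighted $\chi^2$ sums.

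Several ingredients are not new. The induction over segments and the lower bound on the height of the CUSUM are variants of standard arguments \citep{venkatraman, wbs}. Piecewise convexity of noiseless gain functions was used by \citet{kovacs}, and the convex geometry of observed partial sums by \citet{romano}. Soft thresholding of CUSUMs appears in \citet{cho} and \citet{ws}. We are not aware of an earlier proof based on the three-point comparison.

The statement printed in CF cannot be proved, since it is false, and our theorem differs from it in two ways. It has three additional conditions, (C1)--(C3) below, none of which can simply be omitted. Also, when $\Theta<1$, it has a slower rate and a different range of thresholds. A slower rate is unavoidable even for a single sequence.

Section \ref{sec:seg} describes the algorithm and states the theorem, and Section \ref{sec:ex} presents the counterexamples. Appendix \ref{app:thm} contains the whole consistency proof. The counterexamples are verified in Appendix \ref{app:ex}.

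\section{The SBS algorithm for multiplicative sequences}
\label{sec:seg}

We work with the model of CF, with time shifted by one unit:
\begin{equation*}
Y^{(k)}_t=\sig^{(k)}_t\,(Z^{(k)}_t)^2, \qquad t=1,\ldots,T;\ k=1,\ldots,d.
\end{equation*}
All quantities may depend on $T$, and no assumption is made on the dependence across $k$. There are integers $0=\eta_0<\eta_1<\cdots<\eta_{N+1}=T$ such that every $\sig^{(k)}$ is constant on each $(\eta_q,\eta_{q+1}]$, and at least one $\sig^{(k)}$ jumps at each of $\eta_1,\ldots,\eta_N$. We write $a_T\asymp b_T$ if $a_T/b_T$ is bounded away from zero and infinity, and $a_T\ll b_T$ if $a_T/b_T\to0$.
\begin{itemize}
\item[(A1)] (i) $\eta_{q+1}-\eta_q\ge\delta_T\asymp T^\Theta$ for $0\le q\le N$, where $\Theta\in(3/4,1]$.

(ii) For a constant $c_*\in[1/2,1)$ and $1\le q\le N$,
\[
\max(\eta_q-\eta_{q-1},\,\eta_{q+1}-\eta_q)\le c_*(\eta_{q+1}-\eta_{q-1}).
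\]
\end{itemize}
For a sequence $y$, let $\bar y_{s,e}$ be its mean over $(s,e]$. For $s<t<e$, put
\begin{equation}
w_{s,t,e}=\sqrt{\frac{(t-s)(e-t)}{e-s}}, \qquad
B_{s,t,e}(y)=\sum_{r=s+1}^t(y_r-\bar y_{s,e})=w_{s,t,e}^2\,(\bar y_{s,t}-\bar y_{t,e}),
\label{eq:B}
\end{equation}
with $B_{s,s,e}=B_{s,e,e}=0$. The ratio $B_{s,t,e}(y)/w_{s,t,e}$ is the usual CUSUM. It is the inner product of $y$ with a unit vector supported on $(s,e]$ and orthogonal to constants. The normalized CUSUM used by CF is
\begin{equation*}
\cY^{(k)}_{s,t,e}=\frac{|B_{s,t,e}(Y^{(k)})|}{w_{s,t,e}\,\bar Y^{(k)}_{s,e}},
\end{equation*}
and $\cS^{(k)}_{s,t,e}$ denotes the same expression with $\sig^{(k)}$ in place of $Y^{(k)}$.

\subsection{Binary segmentation with thresholded CUSUMs}

Given a threshold $\pi_T$ and a segment $(s,e]$, the CUSUMs are aggregated into
\begin{equation*}
\ty_t=\sum_{k=1}^d h\big(\cY^{(k)}_{s,t,e}\big), \qquad
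h(x)=\begin{cases} x\,\bbI(x>\pi_T) & \text{(hard thresholding)},\\
(x-\pi_T)\,\bbI(x>\pi_T) & \text{(soft thresholding)},\end{cases}
\end{equation*}
for $s<t<e$, with $\ty_t=0$ elsewhere. Both rules discard the same coordinates. Given a window parameter $\bar c$ and an integer $\Delta_T$, we call $t$ \emph{admissible} if
\begin{equation}
\max(t-s,e-t)\le\bar c\,(e-s) \qquad\text{and}\qquad \ty_r>0\ \text{ whenever } |r-t|\le\Delta_T.
\label{eq:adm}
\end{equation}
These are the requirements of Steps 2.2 and 2.3 in CF.

\begin{description}
\item[SBS algorithm]
\item[Step 0] Take $(s,e]=(0,T]$.
\item[Step 1] If no point is admissible, stop on this segment. Otherwise, let $b$ maximize $\ty_t$ over the admissible points.
\item[Step 2] Record $b$, and apply Step 1 to $(s,b]$ and to $(b,e]$.
\end{description}
The recorded points are denoted by $\heta_1<\cdots<\heta_{\widehat N}$. The algorithm printed in CF uses hard thresholding and $\bar c=c_*$.

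\subsection{Consistency of the algorithm}

The other assumptions of CF are as follows.
\begin{itemize}
\item[(A2)] Each $Z^{(k)}$ is a Gaussian sequence with standard normal marginals, and
$\sum_\tau\sup_{t,T}|\mathrm{cor}(Z^{(k)}_t,Z^{(k)}_{t+\tau})|\le\phi$ for a constant $\phi$.
\item[(A3)] For constants $\sig^*,\sig_*>0$, all levels $\sig^{(k)}_t$ are at most $\sig^*$, and every non-zero jump of every $\sig^{(k)}$ exceeds $\sig_*$ in modulus.
\item[(A4)] $d\,T^{-\log T}\to0$.
\end{itemize}
We add three conditions.
\begin{itemize}
\item[(C1)] All levels $\sig^{(k)}_t$ are at least a constant $\sig_0>0$.
\item[(C2)] $1-\delta_T/(4T)\le\bar c\le1$.
\item[(C3)] One of the following holds: (a) thresholding is soft; (b) $d=1$; (c) $\Theta=1$ and, with $\beta=\{\delta_T/(4T)\}^2$ and for large $T$,
\begin{equation}
\cS^{(k)}_{\eta_i,\eta_q,\eta_j}\notin[\beta\pi_T/2,\ 2\pi_T] \qquad\text{for all $k$ and all } i<q<j.
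\label{eq:gap}
\end{equation}
\end{itemize}
Condition (C1) is used tacitly in Lemma 6 of CF. When $\Theta=1$, (C2) permits the printed choice $\bar c=c_*$ with $c_*$ close enough to one, and increasing $c_*$ preserves (A1). For every $\Theta$ it permits $\bar c=1$, which corresponds to the implementation in Section 3.3 of CF.

When $\Theta=1$, the gap condition \eqref{eq:gap} is automatic if $N\le1$. It is also automatic if the $\sig^{(k)}$, as functions of $t/T$, come from a fixed finite collection of step functions, for example if $d$ and these functions are fixed. In both situations each $\cS^{(k)}_{\eta_i,\eta_q,\eta_j}$ is either $O(1)$ or of order $\sqrt T$.

\begin{thm}
\label{thm:main}
Assume (A1)--(A4) and (C1)--(C3). Fix any $\kappa>0$, and take $\Delta_T\asymp\ep_T$ with $\ep_T$ and $\pi_T$ as below. Then, for some constant $C_1$,
\begin{equation}
\p\left\{\widehat N=N;\ |\heta_q-\eta_q|<C_1\ep_T\ \text{ for } q=1,\ldots,N\right\}\to1.
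\label{eq:cons}
\end{equation}
\begin{itemize}
\item If $\Theta=1$, then $\ep_T=\log^{2+\vartheta}T$ and $\pi_T=\kappa\log^{1+\omega}T$, for any $\vartheta>0$ and $\omega>\vartheta/2$.
\item If $\Theta\in(3/4,1)$, then $\ep_T=T^\theta\log^2T$ and $\pi_T=\kappa T^\gamma$, for any $\gamma$ with $\theta/2<\gamma<\Theta/2$. Here $\theta=3-3\Theta$ if $d$ is bounded, and $\theta=\min(3-2\Theta-2\gamma,\ 6-6\Theta)$ otherwise.
\end{itemize}
\end{thm}

The first case has the rate and the thresholds printed in CF. In the second case, $\gamma=3/8$ is allowed for every $\Theta$ and $d$, and $\theta$ approaches $3-3\Theta$ for every $d$ as $\gamma$ approaches $\Theta/2$. Example (D) below shows that the exponent $3-3\Theta$ cannot be lowered. We do not claim that the range of $\gamma$ is the widest possible, and we prove no positive result for hard thresholding when both $d>1$ and $\Theta<1$.

\subsection{Post-processing and wavelet periodograms}

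The post-processing in Section 2.3 of CF keeps $\heta_q$ if $\cY^{(k)}_{\heta_{q-1},\heta_q,\heta_{q+1}}>\pi_T$ for some $k$, where $\heta_0=0$ and $\heta_{\widehat N+1}=T$. On the event used in our proof it removes nothing. Indeed, if $\sig^{(k)}$ jumps at $\eta_q$, the two means being compared differ by at least $\sig_*/2$, so the statistic is at least of order $\sqrt{\delta_T}\gg\pi_T$.

The proof uses the data only through their non-negativity and the bound \eqref{eq:noise} below. Suppose that $\E Y^{(k)}_t\le\sig^*$ departs from a step function only within distance $O(\log^2T)$ of the change-points, as happens for wavelet periodograms in the setting of CF at fine scales. This adds $O\{(1+n/\delta_T)\log^2T\}$ to a sum of $n$ terms, which only changes the constant in \eqref{eq:noise}. Theorem \ref{thm:main} therefore applies to such input too. We do not revisit the merging of estimates across scales in Theorem 2 of CF.

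\section{Counterexamples to the printed statement}
\label{sec:ex}

Theorem 1 of CF asserts \eqref{eq:cons} under (A1)--(A4) alone, for hard thresholding and $\bar c=c_*$. When $\Theta<1$, it takes $\ep_T=T^{2-2\Theta}$ and $\gamma\in(1-\Theta,\Theta-1/2)$.

In the following examples the $Z^{(k)}_t$ are independent and the change-points are equally spaced, so (A1)--(A4) hold with any $c_*\in[0.6,1)$. In (A)--(C), $\Theta=1$ and the tuning is that of the first case of Theorem \ref{thm:main}. In (B)--(D), $\bar c\in[0.6,1]$ is arbitrary.

\begin{description}
\item[(A) A narrow window.] \hfill\\
Let $d=1$, let $\sig$ equal $1,2,1$ on the three thirds of the sample, and let $\bar c=c_*=0.6$.

\item[(B) A vanishing level.] \hfill\\
Let $d=1$, and let $\sig$ equal $1$ and $T^{-3}$ on the two halves of the sample.

\item[(C) A CUSUM just below the hard threshold.] \hfill\\
Let $d=2$, with hard thresholding. On the four quarters of the sample, let
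\[
\sig^{(1)}=\left(\tfrac32,\tfrac32,\tfrac12,\tfrac12\right), \qquad
\sig^{(2)}=\left(\tfrac34+\zeta,\tfrac54,\tfrac54,\tfrac34-\zeta\right),
\]
where $\zeta=2a\pi_T/\sqrt T$ and $a\in[0.8,0.9]$ may depend on $T$.

\item[(D) A plateau.] \hfill\\
Let $d=1$ and $\Theta\in(3/4,1)$. For large $L\equiv1\pmod 4$, put $\delta_T=\lceil L^{\Theta/(1-\Theta)}\rceil$, $T=L\delta_T$ and $J=\lceil\sqrt L\,\rceil$. On the $L$ successive blocks of length $\delta_T$, let $\sig-3$ equal
\[
1,-1,\ldots,1,-1,\ \underbrace{1,2,\ldots,1,2}_{2J},\ 0,\ \underbrace{-2,-1,\ldots,-2,-1}_{2J},\ 1,-1,\ldots,1,-1,
\]
with $0$ on the central block. Take any $\pi_T\ll\sqrt{\delta_T}$ and $\log^2T\le\Delta_T\ll\delta_T$. This includes the tuning in CF and that in Theorem \ref{thm:main}.
\end{description}

\begin{prop}
\label{prop:ex}
In (A)--(C), \eqref{eq:cons} fails for every $C_1$. In (D), with probability bounded away from zero, the first recorded point is further than $L^3/\log^3T\asymp T^{3-3\Theta}/\log^3T$ from every change-point.
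\end{prop}

With $\bar c=1$ in (B) and (C), the first three examples violate only (C2), (C1) and (C3), respectively. Example (D) refutes the rate $T^{2-2\Theta}$ both for the printed algorithm and under (C1)--(C3).

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:thm}

We drop the subscript $T$. The letters $c,C$ denote positive constants that depend on neither $T$ nor $C_1$, and inequalities are asserted for all large $T$. Put
\[
\mu=\max\big(\pi,\ \delta^2T^{-3/2},\ \sqrt\delta/d\big).
\]
In both cases of the theorem,
\begin{equation}
\log^2T\ll\ep\ll\pi^2\ll\delta \qquad\text{and}\qquad \ep\ge c\,\frac{T^3\log^2T}{\delta^2\mu^2}.
\label{eq:rates}
\end{equation}
The three terms in $\mu$ account for the exponents $3-2\Theta-2\gamma$, $6-6\Theta$ and $3-3\Theta$, and the second also covers $\Theta=1$. We will use $w_{s,t,e}^2\le\min(t-s,\,e-t,\,T/4)$ without comment.

\begin{lem}
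\label{lem:noise}
Let $\vep^{(k)}=Y^{(k)}-\sig^{(k)}$ and $\lam=7\sig^*\phi\log T$. Under (A2)--(A4), with probability tending to one,
\begin{equation}
\Big|\sum_{t=s+1}^e\vep^{(k)}_t\Big|\le\lam\sqrt{\max(e-s,\log^2T)} \qquad\text{for all $k$ and all } 0\le s<e\le T.
\label{eq:noise}
\end{equation}
\end{lem}

\noindent\textbf{Proof.}
The covariance matrix of $\{(\sig^{(k)}_t)^{1/2}Z^{(k)}_t\}_{s<t\le e}$ has absolute row sums at most $\sig^*\phi$, so its eigenvalues $a_r$ lie in $[0,\sig^*\phi]$. The sum in \eqref{eq:noise} is distributed as $Q=\sum_ra_r(U_r^2-1)$, with independent standard normal $U_r$. Lemma 1 of \citet{lm} gives, for non-negative weights and $x>0$,
\[
\p\big(|Q|>2\|a\|_2\sqrt x+2\|a\|_\infty x\big)\le2\exp(-x).
\]
Taking $x=2\log^2T$, we find that \eqref{eq:noise} fails with probability at most $2dT^{2-2\log T}\to0$. \hfill$\square$

\medskip
By \eqref{eq:B}, the event \eqref{eq:noise} implies
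\begin{equation}
|B_{s,t,e}(\vep^{(k)})|\le2\lam\,w_{s,t,e} \qquad\text{whenever } \min(t-s,e-t)\ge\log^2T.
\label{eq:cusumnoise}
\end{equation}

\begin{lem}
\label{lem:three}
Let $0\le s<u<b<v<e\le T$. Write $w_t=w_{s,t,e}$ and
\[
p=\frac{(v-b)\,w_u}{(v-u)\,w_b}, \qquad p'=\frac{(b-u)\,w_v}{(v-u)\,w_b}, \qquad g=1-p-p'.
\]
Then, for every sequence,
\begin{equation*}
\frac{B_{s,b,e}}{w_b}=p\,\frac{B_{s,u,e}}{w_u}+p'\,\frac{B_{s,v,e}}{w_v}+\frac{B_{u,b,v}}{w_b},
\qquad\text{and}\qquad g\,w_b\ge\frac{(b-u)(v-b)}{T^{3/2}}.
\end{equation*}
\end{lem}

\noindent\textbf{Proof.}
Let $Df=f(b)-\frac{v-b}{v-u}f(u)-\frac{b-u}{v-u}f(v)$, the height of $f$ above its chord. On $[u,v]$, the functions $B_{s,\cdot,e}$ and $B_{u,\cdot,v}$ differ by an affine function, and the second vanishes at $u$ and $v$. Hence $DB_{s,\cdot,e}=B_{u,b,v}$, which is the identity. Next, for real $t$ we have $w''=-1/(4w^3)\le-2T^{-3/2}$, so $w_t+T^{-3/2}t^2$ is concave. Therefore $gw_b=Dw\ge-T^{-3/2}D(t^2)=T^{-3/2}(b-u)(v-b)$. \hfill$\square$

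\medskip
We now prove the theorem, arguing deterministically on the event \eqref{eq:noise}. Since $\Delta\gg\lam^2$, (A3) and (C1) give
\begin{equation}
\sig_0/2\le\bar Y^{(k)}_{s,e}\le2\sig^* \qquad\text{whenever } e-s\ge\Delta.
\label{eq:means}
\end{equation}
Let $\rho=\lceil C_1\ep\rceil$, where $C_1$ is large enough that $\rho\ge4\Delta$. Consider a segment $(s,e]$ with
\begin{equation}
|s-\eta_i|<\rho \quad\text{and}\quad |e-\eta_j|<\rho \qquad\text{for some } i<j,
\label{eq:good}
\end{equation}
and call $\eta_q$ \emph{undetected} if $i<q<j$. We show that the algorithm stops on $(s,e]$ if there is no undetected change-point, and otherwise splits at distance less than $\rho$ from one. The two parts then satisfy \eqref{eq:good} again. As $(0,T]$ satisfies \eqref{eq:good} and $\rho\ll\delta$, induction on $j-i$ yields \eqref{eq:cons}. Below, the indices $s$ and $e$ are suppressed.

\medskip
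\noindent\textbf{(i) Where the CUSUMs are small.}
Let $\min(t-s,e-t)\ge\Delta$. We claim that
\begin{equation}
\cY^{(k)}_t\le C\sqrt\rho\ll\pi
\label{eq:small}
\end{equation}
if either $\min(t-s,e-t)\le4\rho$, or $\sig^{(k)}$ jumps at no undetected change-point. In the first case, \eqref{eq:B} and \eqref{eq:means} give $\cY^{(k)}_t\le Cw_t\le C\sqrt\rho$. In the second, $\sig^{(k)}$ differs from a constant at no more than $2\rho$ points of $(s,e]$. Its CUSUM is then at most $\sig^*\sqrt{2\rho}$ in modulus by the Cauchy--Schwarz inequality, and \eqref{eq:cusumnoise}--\eqref{eq:means} give the claim.

Admissible points are further than $\Delta$ from $s$ and $e$, so the algorithm stops if $j=i+1$. From now on, $j>i+1$.

\medskip
\noindent\textbf{(ii) The CUSUMs at the split are large.}
For an undetected $\eta_q$, let $\ell=\lfloor\frac12\min(\eta_q-\eta_{q-1},\eta_{q+1}-\eta_q)\rfloor$, and call $\eta_q$ and $\eta_q\pm\ell$ its \emph{probes}. Probes are at least $\delta/3$ from $s$ and $e$. By (C2), every such point meets the first requirement in \eqref{eq:adm}.

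Suppose that $\sig^{(k)}$ jumps at $\eta_q$, and write $B_t=B_t(Y^{(k)})$. Then
\[
|B_{\eta_q+\ell}-2B_{\eta_q}+B_{\eta_q-\ell}|
=\ell\,\big|\bar Y^{(k)}_{\eta_q,\eta_q+\ell}-\bar Y^{(k)}_{\eta_q-\ell,\eta_q}\big|
\ge\sig_*\ell-2\lam\sqrt\ell,
\]
so $|B_t|\ge\sig_*\ell/5$ at one of the three probes. By \eqref{eq:means} and $Y^{(k)}\ge0$, $B_t$ changes by at most $2\sig^*\Delta\ll\ell$ within $\Delta$ steps. Hence, for a constant $c_0>0$,
\begin{equation}
\cY^{(k)}_t\ge c\,\ell/w_t\ge c_0\,\delta/\sqrt T \qquad\text{for all $t$ within $\Delta$ of that probe.}
\label{eq:probe}
\end{equation}
For $q=i+1$, (A1.ii) gives $w_t^2\le t-s\le C\ell$, which improves the bound to $c\sqrt\delta\gg\pi$. That probe is therefore admissible, so a split $b$ exists and $\ty_b\ge c\sqrt\delta$.

Let $\cA=\{k:\cY^{(k)}_b>\pi\}$ and $m=|\cA|$, and let $M$ be the average of $\cY^{(k)}_b$ over $\cA$. We claim that
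\begin{equation}
M\ge c\mu.
\label{eq:height}
\end{equation}
Clearly $M>\pi$ and $M\ge\ty_b/m\ge c\sqrt\delta/d$. The remaining bound $M\ge c\,\delta^2T^{-3/2}$ follows from $M>\pi$ unless $c_0\delta/\sqrt T\ge2\pi$. In that case, recall from (i) that every $k\in\cA$ has a jump at an undetected change-point. There are at most $3T/\delta$ probes, so one of them satisfies \eqref{eq:probe} for at least $m\delta/(3T)$ coordinates. This probe is admissible, and so
\[
mM\ge\ty_b\ge\frac{m\delta}{3T}\cdot\frac{c_0\delta}{2\sqrt T}.
\]

\medskip
\noindent\textbf{(iii) Location of the split.}
By (i), $b$ is further than $4\rho$ from $s$ and $e$. Suppose, for a contradiction, that it is at least $\rho$ from every undetected change-point. Let $\eta_q<b<\eta_{q+1}$, where $i\le q<j$.

We choose $u\in[\eta_q,\eta_q+2\rho]$ with $\ty_u\le\ty_b$. If $q=i$, take $u=\eta_i+2\rho$, where $\ty_u=0$ by (i). If $q>i$, some $u\in[\eta_q,\eta_q+2\Delta]$ will do, since otherwise $\eta_q+\Delta$ would be admissible and better than $b$. In both cases $b-u\ge\rho/2$. Choose $v$ to the left of $\eta_{q+1}$ symmetrically. Then
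\[
\ty_u,\ \ty_v\le\ty_b, \qquad v-u\ge\delta/2, \qquad (b-u)(v-b)(v-u)\ge\rho\delta^2/16.
\]
Every $\sig^{(k)}$ is constant on $(u,v]$, so $|B_{u,b,v}(Y^{(k)})|\le2\lam w_{u,b,v}$ by \eqref{eq:cusumnoise}. The inequality in Lemma \ref{lem:three} gives $g>0$ and
\[
\frac{w_{u,b,v}}{g\,w_b}\le\frac{T^{3/2}}{\sqrt{(b-u)(v-b)(v-u)}}\le\frac{4T^{3/2}}{\delta\sqrt\rho}.
\]
Dividing the identity in that lemma by $\bar Y^{(k)}_{s,e}\ge\sig_0/2$, we obtain for every $k$
\begin{equation}
\cY^{(k)}_b\le p\,\cY^{(k)}_u+p'\,\cY^{(k)}_v+gz, \qquad
z=\frac{16\lam T^{3/2}}{\sig_0\,\delta\sqrt\rho}\le\frac{C\mu}{\sqrt{C_1}},
\label{eq:key}
\end{equation}
where the bound on $z$ comes from \eqref{eq:rates}.

For soft thresholding, subtract $\pi=(p+p'+g)\pi$ in \eqref{eq:key} and sum over $\cA$:
\[
\ty_b\le p\,\ty_u+p'\,\ty_v+mg(z-\pi)\le(1-g)\,\ty_b+mg(z-\pi).
\]
Since $\ty_b=m(M-\pi)$, this says that $M\le z$, contradicting \eqref{eq:height} when $C_1$ is large. For $d=1$, the two thresholding rules have the same admissible points and maximizers. The theorem is thus proved under (C3.a) and (C3.b).

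\medskip
\noindent\textbf{(iv) Hard thresholding under (C3.c).}
Only the summation of \eqref{eq:key} changes. Here $\beta$ is bounded away from zero. We first note that
\[
\cY^{(k)}_u,\ \cY^{(k)}_v\notin(\beta\pi,\pi] \qquad\text{for all } k.
\]
For $u$ and $q=i$, this follows from \eqref{eq:small}. For $q>i$, the three means defining $\cY^{(k)}_{s,u,e}$ are within $O(\lam/\sqrt T)$ of those defining $\cS^{(k)}_{\eta_i,\eta_q,\eta_j}$, and the factors $w$ differ by $O(\rho/\sqrt T)$. The two statistics therefore differ by $O(\lam)\ll\pi$, and \eqref{eq:gap} applies. The same holds for $v$.

Fix $k\in\cA$ and write $x_t=\cY^{(k)}_t$. We claim that
\begin{equation}
x_b\le(p+2\beta pp')\,h(x_u)+(p'+2\beta pp')\,h(x_v)+2gz.
\label{eq:hard}
\end{equation}
If $x_u,x_v>\pi$, this follows at once from \eqref{eq:key}. If only $x_v>\pi$, then $x_u\le\beta x_b$, so $(1-\beta p)x_b\le p'x_v+gz$, and we use $(1-\beta p)^{-1}\le1+2\beta p\le2$. The case where only $x_u>\pi$ is symmetric. If neither exceeds $\pi$, then $x_b\le\beta x_b+gz$, so $x_b\le2gz$.

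By concavity, $w_b\ge\min(w_u,w_v)$, and hence $w_uw_v\le w_b\sqrt T/2$. Lemma \ref{lem:three} now gives
\[
pp'=\frac{(b-u)(v-b)\,w_uw_v}{(v-u)^2\,w_b^2}\le\frac{2gT^2}{\delta^2}=\frac{g}{8\beta}.
\]
Summing \eqref{eq:hard} over $\cA$ yields $\ty_b\le(1-g/2)\ty_b+2mgz$. Since $\ty_b=mM$, we get $M\le4z$, which again contradicts \eqref{eq:height} when $C_1$ is large. \hfill$\square$

\section{Proof of Proposition \ref{prop:ex}}
\label{app:ex}

It suffices to consider a subsequence of $T$ along which the change-points are integers. We work on the event \eqref{eq:noise}, which does not need (C1)--(C3). Suppressed indices are $s=0$ and $e=T$, and $b$ is the first recorded point.

\medskip
\noindent\textbf{(A)} Either nothing is recorded, or $b\in[0.4T,0.6T]$ is at least $T/15$ from both change-points.

\medskip
\noindent\textbf{(B)} Let $\eta=T/2$. With probability bounded away from zero, we also have $0.1\le Y_\eta\le0.2$ and $\sum_{t>\eta}Y_t\le1/T$. Points $t$ with $|t-\eta|\le T^{1/4}$ are admissible, and they satisfy $B_t(Y)\sim T/4$ and $w_{t+1}/w_t=1+O(T^{-7/4})$. For $t\ge\eta-1$,
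\[
B_{t+1}(Y)-B_t(Y)=Y_{t+1}-\bar Y_{0,T}\le-1/4.
\]
Hence $\cY_t$ is strictly decreasing on $[\eta-1,\eta+T^{1/4}]$, and $|b-\eta|<C_1\ep$ forces $b<\eta$. But then $(b,\eta]$ carries all but a fraction $o(1)$ of the sum of $Y$ over $(b,T]$. It follows that $\cY_{b,t,T}\sim\sqrt{T-b}\gg\pi$ for $t$ within $\Delta+1$ of the midpoint of $(b,T]$. A second point is recorded, although $N=1$.

\medskip
\noindent\textbf{(C)} Both $\sig^{(1)}$ and $\sig^{(2)}$ have mean one. For $|r|\le\pi\sqrt T$, we have $B_{T/2+r}(\sig^{(1)})=T/4-|r|/2$ and $B_{T/2+r}(\sig^{(2)})=(\zeta T+r)/4$. Therefore
\[
\cY^{(1)}_{T/2+r}=\frac{\sqrt T}{2}-\frac{|r|}{\sqrt T}+o(\pi), \qquad
\cY^{(2)}_{T/2+r}=\Big|a\pi+\frac{r}{2\sqrt T}\Big|+o(\pi).
\]
Within $\sqrt T$ of $T/2$, the second coordinate is discarded and $\ty_t=\sqrt T/2+o(\pi)$. Within $\sqrt T$ of $T/4$ or $3T/4$,
\[
\ty_t\sim\frac{T/8+T/16}{\sqrt{3T}/4}=\frac{\sqrt{3T}}{4}<0.44\sqrt T.
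\]
At the admissible point with $r=\lfloor\pi\sqrt T/2\rfloor$, both coordinates count, and $\ty_t\ge\sqrt T/2+0.55\pi-o(\pi)$. Thus $b$ is further than $\sqrt T$ from every change-point.

Allowing $\kappa$ to depend on the sequence of models does not help. Take $\zeta=2\kappa_TT^{-1/2}\log^{1+\omega}T$, where $\kappa_T\le\log T$ equals each positive rational infinitely often as $T$ runs through the multiples of four. Then, for every $\kappa$, we have $a=\kappa_T/\kappa\in[0.8,0.9]$ along a subsequence.

\medskip
\noindent\textbf{(D)} Here $L\sim T^{1-\Theta}$, and $L^3\ll\delta$ because $\Theta>3/4$. Let $(\eta,\eta']$ be the central block. The function $B_t(\sig)$ is non-negative and symmetric about $T/2$, and it attains its maximum $H=3J\delta\ge3\sqrt{\delta T}$ on $[\eta,\eta']$. Put
\[
\alpha_t=\frac{\sqrt T}{2w_t}=\{1-(2t/T-1)^2\}^{-1/2}, \qquad G_t(y)=\alpha_tB_t(y).
\]
The split $b$ maximizes $|G_t(Y)|$ over the admissible points. At these points, \eqref{eq:cusumnoise} gives $|G_t(Y)-G_t(\sig)|\le\lam\sqrt T\ll\delta$.

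Let $I=\{t:|t-T/2|\le\delta\}$. All its points are admissible, since $\cY_t\ge c\sqrt\delta$ when $|t-T/2|\le2\delta$. We first show that $b\in I$. On $[\eta,\eta']$ we have $G_t(\sig)\ge H$. On the two outer stretches, $B_t(\sig)\le\min(\delta,t,T-t)$ and $w_t^2\ge\min(t,T-t)/2$, so $G_t(\sig)\le\sqrt{\delta T/2}\le H/4$. At distance $x\in[\delta/2,2J\delta]$ from the central block,
\[
G_t(\sig)\le(H-x)(1+Cx^2/T^2)\le H-\delta/4,
\]
because $Hx/T^2\le6J^2/L^2\to0$. Hence $b\in I$.

On $I$, we have $B_t(Y)\sim H$, $\alpha_t\to1$ and $|\alpha_t-\alpha_\eta|\le C\delta|t-\eta|/T^2$. Both $H\delta/T^2$ and $|\bar\vep_{0,T}|\le\lam/\sqrt T$ are $O(L^{-3/2})$. With $W_t=\sum_{r\le t}\vep_r-\sum_{r\le\eta}\vep_r$, it follows that
\begin{equation}
G_t(Y)-G_\eta(Y)=\alpha_t\{B_t(\sig)-H+W_t\}+O(L^{-3/2}|t-\eta|), \qquad t\in I,
\label{eq:plateau}
\end{equation}
where the implied constant is non-random.

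Let $R=L^3/\log^3T$. For $|t-\eta|\le R$, we have $B_t(\sig)\le H$ and $|W_t|\le\lam\sqrt R$, so \eqref{eq:plateau} is at most $o(L^{3/2})$. At $t=\eta+L^3$, we have $B_t(\sig)=H$, so \eqref{eq:plateau} exceeds $L^{3/2}$ whenever $W_t\ge C'L^{3/2}$, for a suitable constant $C'$. By the central limit theorem, the probability of the latter event has a positive limit, and on it $|b-\eta|>R$.

The mirror-image event, at $t=\eta'-L^3$, gives $|b-\eta'|>R$. The two events involve disjoint sets of observations, so they are independent. They therefore occur together, and with \eqref{eq:noise}, with probability bounded away from zero. All other change-points are at least $\delta/2>R$ from $I$. \hfill$\square$

\end{document}
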